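# Prediction with Experts under Hidden Approximately Low Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when the adversarial loss matrix is within $\varepsilon$ of an unknown matrix of rank $r$. The best known regret bound that does not depend on the number of experts is $\tilde O(\varepsilon T+(c/\varepsilon)^{r}+\sqrt{(c/\varepsilon)^{r}T})$. Cohen and Mannor (2017) asked whether its exponential dependence on $r$ can be removed. We show that the true dependence is stretched exponential.

We propose Lagged Subspace Leader (LSL), which recovers the hidden subspace from the losses of the experts it did not follow and cancels the projection error by averaging over harmonically weighted lags. Its regret is at most $3\varepsilon T+e^{O(\sqrt r)}\sqrt{T\log(3/\varepsilon)}$, and no algorithm can reduce the factor $e^{O(\sqrt r)}$ to $e^{o(r^{1/3})}$. The guarantee of LSL also holds when the approximation is only in mean square. For that class we determine the minimax regret up to constants: it is $\Theta(T\min\{1,\varepsilon+\varepsilon\sqrt r/\log T\})$ whenever $\varepsilon\ge T^{-1/3}$.

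## 1 INTRODUCTION

In prediction with expert advice, a learner repeatedly spreads its weight over $N$ experts and then sees the loss of every expert. The worst-case regret over $T$ rounds is of order $\sqrt{T\log N}$ (Cesa-Bianchi and Lugosi, 2006). This is vacuous for exponentially large pools, although such pools are often driven by a few latent factors.

Hazan et al. (2016) modeled this by a loss matrix of rank $r$ whose column space is unknown. They proved regret $O(r\sqrt T)$, which Koren and Livni (2017) improved to $\tilde O(\sqrt{rT})$. Exact low rank is fragile, so Hazan et al. also considered matrices that are entrywise within $\varepsilon$ of rank $r$. For i.i.d. losses they obtained $O(\sqrt{rT}+\varepsilon\sqrt{T\log N})$, and they left the adversarial case open.

Cohen and Mannor (2017) gave an adversarial bound that is free of $N$. It reaches average regret $O(\varepsilon)$ only after $(c/\varepsilon)^r$ rounds, whereas $O(r/\varepsilon^2)$ rounds suffice for i.i.d. losses. They asked whether this exponential gap can be removed.

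Our approach resembles the linear bandit algorithm of Lale et al. (2019), who also study a hidden subspace under perturbation. They observe that the actions a learner does not choose still reveal a hidden subspace. They estimate it from the second moment matrix of all observed actions, learn inside it, account for the projection error separately, and keep an ambient method in reserve. In the experts problem, the losses of the unchosen experts supply the same free information.

The difficulty is that our perturbation is adversarial, so the projection error never vanishes. Its entries can be as large as $\varepsilon\sqrt r$. We show that it nevertheless factors through a Euclidean space with small norms. An error of this form can be made to cancel over time.

**Contributions:** We give a deterministic algorithm, LSL, that solves one convex program per round, together with lower bounds for all learners.

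- **The question of Cohen and Mannor.** The gap cannot be removed, but it is subexponential. For fixed small $\varepsilon$, the horizon needed to reach average regret $3\varepsilon$ lies between $e^{\Omega(r^{1/3})}$ and $e^{O(\sqrt r)}$.
- **A tight rate.** LSL needs only a mean square approximation. For this larger class and $\varepsilon\ge T^{-1/3}$, the minimax regret is $\Theta(T\min\{1,\varepsilon+\varepsilon\sqrt r/\log T\})$. The corresponding horizon is $e^{\Theta(\sqrt r)}$.
- **Finitely many experts.** LSL also attains $O(\sqrt{rT\log(3/\varepsilon)}+\varepsilon\sqrt{rT\log N})$. This determines the minimax regret for all parameters up to a factor $O((\log\log N)^{3/2})$.

We do not determine the exact exponent, between $1/3$ and $1/2$, for entrywise approximation. Section 5 relates it to the approximate rank of the triangular matrix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\Delta_N$ for the probability simplex. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line.

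**Model:** There are $N\ge2$ experts. In round $t\in[T]$ the learner plays $x_t\in\Delta_N$ and then observes $\ell_t\in[-1,1]^N$. Its regret is

$$R_T=\sum_{t=1}^T\langle x_t,\ell_t\rangle-\min_{i\in[N]}\sum_{t=1}^T\ell_t(i).$$

Let $L$ be the $N\times T$ matrix with columns $\ell_t$. Fix an integer $r\ge1$ and $\varepsilon\in(0,1]$. We consider two restrictions on $L$.

**Assumption 1 (Entrywise Approximation).** There is a matrix $M$ of rank at most $r$ with $|L_{it}-M_{it}|\le\varepsilon$ for all $i,t$.

**Assumption 2 (Mean Square Approximation).** There is a random matrix $M$, taking finitely many values of rank at most $r$, with $\mathbb E(L_{it}-M_{it})^2\le\varepsilon^2$ for all $i,t$.

Assumption 1 is the setting of the open problem, and it implies Assumption 2. The losses are not random in Assumption 2. The matrix $M$ is only a certificate, which may be chosen in hindsight and is never shown to the learner. We write $m_t$ for its columns and $\psi_t=\ell_t-m_t$ for the perturbations.

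Let $V_k(N,T)$ be the minimax expected regret under Assumption $k$, and let $V_k(T)=\sup_NV_k(N,T)$. Then $V_1\le V_2$. Finally, define

$$J=\lceil\log(3/\varepsilon)\rceil,\qquad n=\min\{T,\lfloor\log_2N\rfloor\}.$$

## 3 Overview of LSL

LSL has three parameters: a subspace weight $\alpha>0$, a learning rate $\eta\in(0,\infty]$, and an integer lag $W\ge1$. Define

$$h=\sum_{k=1}^W\frac1{2k-1}\ \ge\ \max\Big\{1,\tfrac12\log(2W+1)\Big\},\qquad w_k=\frac1{(2k-1)h}.$$

The weights $w_1,\dots,w_W$ sum to one. Let $\Phi(x)=\log N+\sum_ix_i\log x_i$, which lies in $[0,\log N]$ on $\Delta_N$. We set $\ell_t=0$ for $t\notin[T]$.

> **Algorithm 1: LSL**
>
> **Input:** $\alpha,\eta,W$. Set $\hat\Sigma_0=0$, and let $p_s$ be uniform for $s\le0$.
>
> **For** $t=1,\dots,T$:
> 1. Play $x_t=\sum_{k=1}^Ww_kp_{t-k}$ and observe $\ell_t$.
> 2. Update $\hat\Sigma_t=\hat\Sigma_{t-1}+\ell_t\ell_t^\top$.
> 3. Form the filtered loss $\tilde\ell_t=\sum_{k=1}^Ww_k\ell_{t-k+1}$.
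> 4. Let $p_t$ minimize $F_t(x)=\sum_{s=1}^t\langle\tilde\ell_s,x\rangle+\frac\alpha2x^\top\hat\Sigma_tx+\frac1\eta\Phi(x)$ over $\Delta_N$.

### 3.1 Subspace Estimation

The matrix $\hat\Sigma_t$ collects the losses of all experts, whether or not they were followed. It is the matrix that PCA would diagonalize. An adversarial sequence need not have an eigengap, so we do not truncate its spectrum. Instead, the quadratic term slows the leader $p_t$ along each principal direction in proportion to the eigenvalue.

### 3.2 Ambient Regularization

The entropy term controls motion outside the estimated subspace at a price that depends on $\log N$. Taking $\eta=\infty$ switches it off and removes all dependence on $N$.

### 3.3 Lagged Action

Steps 1 and 3 use the same weights in opposite directions of time. The learner plays an average of past leaders, while each loss vector is fed to future leaders. The regret then depends on the difference between a backward and a forward average. With harmonic weights, this difference is a truncated Hilbert transform divided by about $\log W$.

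## 4 Theoretical Analysis of LSL

We state the main guarantee first and then the three lemmas behind it. LSL is deterministic and the guarantee holds for every admissible matrix, so it covers adaptive adversaries.

**Theorem 1 (Regret Upper Bound of LSL).** *Suppose Assumption 2 holds, and set $\alpha=W\sqrt{12rJ/T}$.*

*(i) For every $W\ge1$, with $\eta=\infty$,*

$$R_T\le2\varepsilon T+\frac{204\,\varepsilon\sqrt r\,T}{\log(2W+1)}+16\,W\sqrt{rJT}.$$

*(ii) With $W=1$ and $\eta=\sqrt{\log N}/(8\varepsilon\sqrt{rT})$,*

$$R_T\le16\sqrt{rJT}+16\,\varepsilon\sqrt{rT\log N}.$$

### 4.1 Projection Error Analysis

Put $H=\lceil T/J\rceil$. Split $[T]$ into consecutive intervals $I_1,I_2,\dots$ of length $H$, the last possibly shorter. There are at most $J$ of them. The next lemma expresses most loss vectors through vectors observed at least $W$ rounds earlier.

**Lemma 2 (Factored Projection Error).** *Suppose Assumption 2 holds. For each value of $M$ there are a set $\mathcal B\subseteq[T]$ of bad rounds, matrices $A_j$ with $N$ rows, and vectors $c_t,\gamma_t$ that vanish for $t\in\mathcal B$, such that*

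$$\ell_t=\sum_{u\le t-W}c_{t,u}\ell_u+A_j\gamma_t+\psi_t\qquad(t\in I_j\setminus\mathcal B),\tag{1}$$

$$|\mathcal B|\le6WrJ,\qquad\sum_t\|c_t\|^2\le\sum_t\|\gamma_t\|^2\le6rJ.\tag{2}$$

*Moreover, for every $z\in\mathbb R^N$ that does not depend on $M$,*

$$\mathbb E\|A_j^\top z\|^2\le4\varepsilon^2H\|z\|_1^2,\qquad\mathbb E\langle z,\psi_t\rangle^2\le\varepsilon^2\|z\|_1^2.\tag{3}$$

The proof is in Appendix A. It applies ridge regression in the principal coordinates of $M$, halving old weights at the start of each interval.

The three terms of (1) are the part in the recovered subspace, the projection error, and the fresh perturbation. On average $\|\gamma_t\|^2=O(r/H)$, so the projection error has entries of size $O(\varepsilon\sqrt r)$. What matters is that one matrix $A_j$ serves a whole interval.

### 4.2 Harmonic Lags

**Lemma 3 (Lag Cancellation).** *For every finitely supported sequence $(a_s)_{s\in\mathbb Z}$ in a Euclidean space,*

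$$\sum_{t\in\mathbb Z}\Big\|\sum_{k=1}^Ww_k(a_{t-k}-a_{t+k-1})\Big\|^2\le\frac{36}{h^2}\sum_s\|a_s\|^2.$$

The triangle inequality would give the constant $4$ for any weights. Harmonic weights gain a factor of order $\log^2W$ for every sequence. We apply the lemma to $a_s=A_j^\top p_s$, which the learner never has to compute.

### 4.3 Regret Analysis

For the analysis, continue steps 2–4 up to $T'=T+W-1$. Define the forward average, the increments, and a seminorm by

$$y_t=\sum_{k=1}^Ww_kp_{t+k-1},\qquad d_s=p_s-p_{s-1},\qquad\|z\|_{(s)}^2=\alpha z^\top\hat\Sigma_sz+\frac{\|z\|_1^2}{\eta}.$$

Let $Q=\sum_{s=1}^{T'}\|d_s\|_{(s-1)}^2$ be the total movement of the leaders.

**Lemma 4 (Regret Decomposition).** *For every loss sequence,*

$$R_T\le\frac{\alpha T}2+\frac{\log N}\eta+\sum_{t=1}^T\langle x_t-y_t,\ell_t\rangle-\frac Q2.$$

Lemmas 3 and 4 are proved in Appendix B. Theorem 1 follows by inserting (1) into Lemma 4. The negative term absorbs the subspace part, Lemma 3 shrinks the projection error by $\log W$, and the fresh perturbation costs $2\varepsilon$ per round. Appendix C gives the details.

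## 5 Lower Bounds and Minimax Rates

**Theorem 5 (Regret Lower Bound).** *There is a universal $c_0>0$ such that, with $\beta_1=3/2$ and $\beta_2=1$,*

$$V_k(N,T)\ge c_0\sqrt{\min\{r,n\}\,T}+c_0\min\Big\{1,\ \varepsilon+\frac{\varepsilon\sqrt r}{\log^{\beta_k}(n+1)}\Big\}\sqrt{nT}.$$

*In addition, $V_1(T)\ge2\varepsilon T$.*

The last claim shows that the leading constant in Theorem 1(i) is exact. Combining the two theorems gives the following.

**Corollary 6 (Minimax Rates).**

*(a) If $T\ge2$ and $\varepsilon\ge T^{-1/3}$, then*

$$V_2(T)=\Theta\Big(T\min\Big\{1,\ \varepsilon+\frac{\varepsilon\sqrt r}{\log T}\Big\}\Big).$$

*(b) For all $T$, we have $V_1(T)\le3\varepsilon T+e^{C\sqrt r}\sqrt{JT}$. Conversely, let $A\ge1$, $\varepsilon\le c/A$ and $r\ge CA^2$. If $V_1(T)\le A\varepsilon T+g\sqrt T$ for all $T$, then $g\ge\varepsilon\exp(c(r/A^2)^{1/3})$.*

*(c) Let $T_k^*$ be the least horizon from which $V_k(T)\le3\varepsilon T$ always holds. For $\varepsilon\le c$ and $r\ge C$,*

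$$e^{cr^{1/3}}\le T_1^*\le T_2^*,\qquad e^{c\sqrt r}\le T_2^*\le e^{C\sqrt r}J/\varepsilon^2.$$

*(d) For all parameters and $k=1,2$, the value $V_k(N,T)$ is within a factor $O(\log^{3/2}(n+1))$ of*

$$\sqrt T\,\min\{\sqrt n,\ \sqrt r\,(1+\varepsilon\sqrt n)\}.$$

Both results are proved in Appendix D. Part (b) answers the question of Cohen and Mannor.

Theorem 5 also shows that the i.i.d. bound of Hazan et al. does not extend to adversarial losses. For $N=2^T$, $r=\lceil\log^4T\rceil$ and $\varepsilon=1/\sqrt{\log T}$, that bound is $o(T)$, while $V_1(N,T)=\Omega(T)$.

The remaining gap in (c) has a specific source. Our hard instance comes from a linear combination of two triangular $0/1$ matrices. At small constant error, the approximate rank of the $n\times n$ triangular matrix lies between $\Omega(\log^2n)$ and $O(\log^3n)$ (Alon et al., 2013), and we know of no sharper bounds. If the smaller value is correct, Appendix D gives $T_1^*=e^{\Theta(\sqrt r)}$ for fixed small $\varepsilon$. Thus lowering the exponent $1/2$ for Assumption 1 would improve the $\log^2 n$ lower bound.

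## 6 Related Work

The closest results are those of Hazan et al. (2016), Koren and Livni (2017), and Cohen and Mannor (2017), described above. Regularizing with the second moments of past losses is the idea behind the Online Lazy Newton algorithm of Koren and Livni. Barman et al. (2018) add regularizers to handle sums of loss spaces, including low rank plus noise, when those spaces are known. Foster et al. (2017) give approximate rank bounds for a supervised variant. Their bounds contain terms that grow at least linearly in $\log N$.

With Lale et al. (2019) we share the pattern of recovering a subspace from unchosen actions, isolating the projection error, and retaining an ambient method. Their perturbations are stochastic, so their projection error decays with the sample size. We use none of their concentration bounds. The amplification of $\varepsilon$ by $\sqrt r$ resembles the effect of misspecification in linear bandits (Lattimore et al., 2020). Assumption 2 is close to the probabilistic dimension complexity of Kamath et al. (2020).

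Several of our tools are classical. Lemma 2 uses the determinant potential of Abbasi-Yadkori et al. (2011), with discounting as in Russac et al. (2019). Lemma 4 is a be-the-leader argument (Kalai and Vempala, 2005). Lemma 3 is the boundedness of the truncated Hilbert transform, which also underlies the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970).

Our lower bound combines the block construction of Ben-David et al. (2009), the branching adversaries of Gofer et al. (2013) and Cohen and Mannor (2017), and random projection as in Alon et al. (2013).

## 7 Conclusion

Against an adversary, approximate low rank is harder to exploit than it is for i.i.d. losses, but easier than covering arguments suggest. Subspace recovery leaves a projection error of size $\varepsilon\sqrt r$, and harmonic lags reduce its effect by a factor of $\log T$. For mean square approximation with $\varepsilon\ge T^{-1/3}$ and an unrestricted number of experts, this is optimal up to constants. The exact exponent under entrywise approximation and the exact $\log\log N$ factor for finite $N$ remain open.

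## A Projection Error Analysis, Proof of Lemma 2

Fix a value of $M$. By the singular value decomposition, $m_t=Uv_t$, where the $v_t$ have dimension $\operatorname{rank}M\le r$ and $\sum_tv_tv_t^\top=I$. Consequently

$$\|U^\top z\|^2=\sum_t\langle z,m_t\rangle^2\quad\text{for all }z.\tag{4}$$

Set $\lambda=\varepsilon^2H/(2T)$, so that $\lambda\ge\varepsilon^2/(2J)$.

**Discounted Gram matrices.** Let $t_j=\max I_j$ and $t_0=0$. For $u\in I_i$ with $i\le j$, put $\omega^j_u=2^{i-j}$. These weights are at most one, and $\sum_{u\le t_j}\omega_u^j\le2H$. For $t_{j-1}\le t\le t_j$ define

$$G_t^j=\lambda I+\sum_{u\le t}\omega_u^jv_uv_u^\top,\qquad D_j=\log\det G^j_{t_j}-\log\det G^j_{t_{j-1}}.$$

We have $G^1_0=\lambda I$ and $G_t^j\preceq(1+\lambda)I$. For $j\ge2$, we also have $G^j_{t_{j-1}}\succeq\frac12G^{j-1}_{t_{j-1}}$. Telescoping gives

$$\sum_jD_j\le rJ\log2+r\log(1+2J/\varepsilon^2)\le3rJ.\tag{5}$$

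The last step uses $1+2J/\varepsilon^2\le(J/3)(3/\varepsilon)^2$, whose logarithm is at most $J/(3e)+2J$.

**Bad rounds.** Call $t\in I_j$ good if $t-W\ge t_{j-1}$ and $\det G_t^j\le2\det G^j_{t-W}$. Let $\mathcal B$ contain the other rounds.

Fewer than $W$ rounds of $I_j$ fail the first condition. Over the remaining rounds, the nonnegative numbers $\log\det G_t^j-\log\det G_{t-W}^j$ sum to at most $WD_j$, because each one-step increment is counted at most $W$ times. Hence at most $WD_j/\log2$ of them fail the second condition. By (5),

$$|\mathcal B|\le WJ+3WrJ/\log2\le6WrJ.$$

**The decomposition.** Let $t\in I_j$ be good. Write $G=G^j_{t-W}$ and $g=G^{-1}v_t$. Define $c_{t,u}=\omega_u^j\langle v_u,g\rangle$ for $u\le t-W$. Then

$$v_t=Gg=\lambda g+\sum_{u\le t-W}c_{t,u}v_u.$$

Multiplying by $U$ and substituting $Uv_u=\ell_u-\psi_u$ yields

$$\ell_t=\sum_{u\le t-W}c_{t,u}\ell_u+\Big(\lambda Ug-\sum_{u\le t-W}c_{t,u}\psi_u\Big)+\psi_t.$$

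The bracket equals $A_j\gamma_t$, where

$$A_j=\Big[\sqrt\lambda\,U,\ \big(-\sqrt{\omega_u^j}\,\psi_u\big)_{u\le t_j}\Big],\qquad\gamma_t=\Big(\sqrt\lambda\,g,\ \big(\sqrt{\omega^j_u}\,\langle v_u,g\rangle\mathbf 1\{u\le t-W\}\big)_{u\le t_j}\Big).$$

This proves (1).

**Coefficient bounds.** Since $\omega_u^j\le1$,

$$\|c_t\|^2\le\|\gamma_t\|^2=g^\top Gg=v_t^\top G^{-1}v_t.$$

The eigenvalues of $G^{-1/2}G_t^jG^{-1/2}$ are at least one and have product at most two. Thus $G_t^j\preceq2G$.

Since $\omega_t^j=1$, the matrix determinant lemma gives $\det G^j_{t-1}/\det G_t^j=1-v_t^\top(G_t^j)^{-1}v_t$. Using $x\le-\log(1-x)$, we obtain

$$\|\gamma_t\|^2\le2v_t^\top(G_t^j)^{-1}v_t\le2\log\frac{\det G_t^j}{\det G^j_{t-1}}.$$

Summing and applying (5) proves (2).

**Moment bounds.** For fixed $z$, Minkowski's inequality gives

$$\mathbb E\langle z,\psi_t\rangle^2\le\varepsilon^2\|z\|_1^2,\qquad\mathbb E\langle z,m_t\rangle^2\le(1+\varepsilon)^2\|z\|_1^2\le4\|z\|_1^2.$$

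By (4), and because the weights do not depend on $M$,

$$\mathbb E\|A_j^\top z\|^2=\lambda\sum_t\mathbb E\langle z,m_t\rangle^2+\sum_{u\le t_j}\omega_u^j\,\mathbb E\langle z,\psi_u\rangle^2\le(4\lambda T+2H\varepsilon^2)\|z\|_1^2.$$

The right side equals $4\varepsilon^2H\|z\|_1^2$, which proves (3). ∎

## B Lag Analysis, Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** The operator is a convolution. Its Fourier multiplier at frequency $2\varphi$ has modulus

$$\frac2h\,\Big|\sum_{k=1}^W\frac{\sin((2k-1)\varphi)}{2k-1}\Big|.$$

By Parseval's identity in each coordinate, it suffices to bound the absolute value of the sum by $3$. By symmetry we may take $\varphi\in(0,\pi/2]$.

Let $k_0=\lfloor1/\varphi\rfloor$. Each term with $k\le k_0$ has modulus at most $\varphi$, so these terms contribute at most $1$. For the others, note that

$$\sum_{i\le k}\sin((2i-1)\varphi)=\frac{\sin^2(k\varphi)}{\sin\varphi}\in\Big[0,\frac\pi{2\varphi}\Big].$$

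Abel summation bounds their contribution by $\pi/(2\varphi(2k_0+1))\le\pi/2$. The total is less than $3$. ∎

**Proof of Lemma 4.** By Pinsker's inequality, $F_s$ is $1$-strongly convex on $\Delta_N$ with respect to $\|\cdot\|_{(s)}$. As $p_s$ is a minimizer,

$$F_s(x)\ge F_s(p_s)+\tfrac12\|x-p_s\|_{(s)}^2\quad\text{for all }x\in\Delta_N.$$

Also $F_s(x)-F_{s-1}(x)\ge\langle\tilde\ell_s,x\rangle$. Together these give

$$F_s(p_s)-F_{s-1}(p_{s-1})\ge\langle\tilde\ell_s,p_s\rangle+\tfrac12\|d_s\|^2_{(s-1)}.$$

Sum over $s\in[T']$. Since $F_0(p_0)=0$ and $\sum_s\langle\tilde\ell_s,p_s\rangle=\sum_t\langle y_t,\ell_t\rangle$, we get

$$\sum_t\langle y_t,\ell_t\rangle+\frac Q2\le F_{T'}(p_{T'}).$$

Finally, $\sum_{s\le T'}\tilde\ell_s=\sum_t\ell_t$. Evaluating $F_{T'}$ at the best expert therefore gives

$$F_{T'}(p_{T'})\le\min_i\sum_t\ell_t(i)+\frac{\alpha T}2+\frac{\log N}\eta.$$

Combining the last two displays proves the lemma. ∎

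## C Regret Analysis, Proof of Theorem 1

The regret never exceeds $2T$. We may therefore assume $rJ\le T$, since otherwise $16W\sqrt{rJT}\ge2T$. We may also assume $W\le H$, since otherwise $W\sqrt{rJT}\ge T\sqrt{T/J}\ge T$. In particular,

$$JH\le T+J\le2T.$$

Fix $L$. The quantities $p_s,x_t,y_t,d_s,Q$ depend on $L$ alone and not on $M$. We insert (1) into Lemma 4 for each value of $M$, and then take expectations over $M$.

**Bad rounds.** Each contributes at most $2$, for a total of at most $12WrJ\le12W\sqrt{rJT}$.

**The subspace part.** Telescoping gives

$$y_t-x_t=\sum_s\kappa_{s-t}d_s,\qquad\kappa_i=\sum_{k>|i|}w_k,\qquad\sum_i\kappa_i=\sum_k(2k-1)w_k\le W.$$

If $\kappa_{s-t}\ne0$, then $s-1\ge t-W$. So $\hat\Sigma_{s-1}$ includes every $\ell_u$ that appears in the sum in (1). By Cauchy–Schwarz, for $s\ge1$,

$$\Big|\Big\langle d_s,\sum_{u\le t-W}c_{t,u}\ell_u\Big\rangle\Big|\le\alpha^{-1/2}\|c_t\|\,\|d_s\|_{(s-1)}.$$

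For $s\le0$ we have $d_s=0$. Young's convolution inequality and (2) now bound the total contribution by

$$W\sqrt{6rJQ/\alpha}\le\frac{6W^2rJ}\alpha+\frac Q4.$$

Our choice of $\alpha$ gives $\alpha T/2+6W^2rJ/\alpha=W\sqrt{12rJT}$. Since $12+\sqrt{12}<16$,

$$R_T\le16W\sqrt{rJT}+\frac{\log N}\eta-\frac Q4+\mathbb EP+\mathbb E\Psi,\tag{6}$$

where

$$P=\sum_j\sum_{t\in I_j}\langle A_j^\top(x_t-y_t),\gamma_t\rangle,\qquad\Psi=\sum_t|\langle x_t-y_t,\psi_t\rangle|.$$

Cauchy–Schwarz, (2) and Jensen's inequality give

$$\mathbb EP\le\sqrt{6rJ}\,\Big(\sum_j\sum_{t\in I_j}\mathbb E\|A_j^\top(x_t-y_t)\|^2\Big)^{1/2}.\tag{7}$$

**Part (i).** By (3) and $\|x_t-y_t\|_1\le2$, we have $\mathbb E\Psi\le2\varepsilon T$.

For $t\in I_j$, the vectors $x_t$ and $y_t$ involve leaders from a set of at most $H+2W-1\le3H$ indices. Put $a_s=A_j^\top p_s$ on this set and $a_s=0$ elsewhere. Lemma 3 and (3) give

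$$\sum_{t\in I_j}\mathbb E\|A_j^\top(x_t-y_t)\|^2\le\frac{36}{h^2}\cdot3H\cdot4\varepsilon^2H.$$

There are at most $J$ intervals, so (7) yields

$$\mathbb EP\le\frac{6\sqrt{72}\;\varepsilon\sqrt r\,JH}h\le\frac{204\,\varepsilon\sqrt r\,T}{\log(2W+1)}.$$

Substituting into (6) with $\eta=\infty$ proves (i).

**Part (ii).** For $W=1$ we have $x_t-y_t=-d_t$ and $\sum_t\|d_t\|_1^2\le\eta Q$. By (3) and (7),

$$\mathbb EP+\mathbb E\Psi\le\varepsilon\sqrt{24rJH\eta Q}+\varepsilon\sqrt{T\eta Q}\le8\varepsilon\sqrt{rT\eta Q}\le64\eta\varepsilon^2rT+\frac Q4.$$

The chosen $\eta$ makes $(\log N)/\eta+64\eta\varepsilon^2rT$ equal to $16\varepsilon\sqrt{rT\log N}$. Substituting into (6) proves (ii). ∎

## D Lower Bound Analysis, Proofs of Theorem 5 and Corollary 6

### D.1 Proof of Theorem 5

**The adversary.** Fix an amplitude $a\in(0,1]$. Index $2^n$ experts by $\sigma\in\{\pm1\}^n$, and make any remaining experts copies of these. Use $n$ blocks of $b=\lfloor T/n\rfloor\ge T/(2n)$ rounds, followed by zero losses.

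Draw independent uniform signs $\xi_t$. Let $\zeta_j$ be the sign of their sum over block $j$, with ties sent to $+1$. In round $t$ of block $j$, set

$$\ell_t(\sigma)=-a\,\xi_t\,\sigma_j\,\mathbf 1\{\sigma_i=\zeta_i\text{ for all }i<j\}.$$

The indicator depends only on earlier blocks, so every learner has expected loss zero. Expert $\zeta$ has total loss $-a$ times the sum of the absolute block sums.

A sum $S$ of $b$ uniform signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{b/3}$. Hence, for every learner, some realization has expected regret at least

$$an\sqrt{b/3}\ge a\sqrt{nT/6}.\tag{8}$$

**The realized matrix.** Let $\tau(\sigma)$ be the first index where $\sigma$ differs from $\zeta$, with $\tau(\zeta)=n+1$. In block $j$,

$$\ell_t(\sigma)=-a\,\xi_t\zeta_j\,Z_{\tau(\sigma),j},\qquad Z_{\tau,j}=\mathbf 1\{\tau>j\}-\mathbf 1\{\tau=j\}.$$

So every realization arises from the $(n+1)\times n$ matrix $aZ$ by repeating rows and columns, changing column signs, and appending zero columns. These operations increase neither the rank of an approximation nor its error.

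It follows that if $Z$ has a rank-$r$ approximation with error $\delta$, in either sense, then (8) holds for the corresponding class with $a=\min\{1,\varepsilon/\delta\}$.

**Two simple choices.** The zero approximation permits $a=\varepsilon$. Alternatively, run the construction with $\min\{r,n\}$ in place of $n$. Then $Z$ has rank at most $r$, which permits $a=1$. These choices give the terms $\varepsilon\sqrt{nT}$ and $\sqrt{\min\{r,n\}T}$.

**A dyadic factorization.** Let $l=\lceil\log_2(n+1)\rceil+1$, and index coordinates by the dyadic subintervals of $[2^{l-1}]$. Let $f_\tau$ be the indicator vector of the $l$ intervals that contain $\tau$.

The suffix $\{j+1,\dots,2^{l-1}\}$ is a disjoint union of at most $l-1$ dyadic intervals. Let $g_j$ equal $+1$ on those intervals, $-1$ on the singleton $\{j\}$, and $0$ elsewhere. Then

$$Z_{\tau,j}=\langle f_\tau,g_j\rangle,\qquad\|f_\tau\|\,\|g_j\|\le l.$$

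Take independent uniform sign vectors $\chi_1,\dots,\chi_r$ and set

$$\tilde Z_{\tau,j}=\frac1r\sum_{i=1}^r\langle\chi_i,f_\tau\rangle\langle\chi_i,g_j\rangle.$$

This matrix has rank at most $r$ and mean $Z$.

**Mean square error.** Each summand has variance at most $\|f_\tau\|^2\|g_j\|^2+\langle f_\tau,g_j\rangle^2\le2l^2$. Under Assumption 2 we may therefore take $\delta=l\sqrt{2/r}$. This gives the term with $\beta_2=1$.

**Entrywise error.** Each summand is a product of two sub-Gaussian variables, so it has sub-exponential norm at most $Cl$. Bernstein's inequality (Vershynin, 2018, Chapter 2) gives

$$\Pr\Big[|\tilde Z_{\tau,j}-Z_{\tau,j}|>Cl\big(\sqrt{x/r}+x/r\big)\Big]\le2e^{-x}.$$

Suppose $r\ge\log(n+1)$, and take $x=3\log(n+1)+1$. A union bound over the $n(n+1)$ entries gives a realization with entrywise error $\delta\le C\log^{3/2}(n+1)/\sqrt r$. This gives the term with $\beta_1=3/2$. If $r<\log(n+1)$, that term is $O(\varepsilon\sqrt{nT})$ and is already covered.

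The maximum of the three lower bounds is at least a third of their sum, which proves the first claim.

**The leading constant.** Take experts $\sigma\in[q]^T$ and a uniform $\zeta\in[q]^T$. Set $\ell_t(\sigma)=-\varepsilon$ if $\sigma_t=\zeta_t$, and $\ell_t(\sigma)=\varepsilon$ otherwise. Assumption 1 holds with $M=0$, and every learner has expected regret $2\varepsilon(1-1/q)T$. Let $q\to\infty$. ∎

### D.2 Proof of Corollary 6

For lower bounds on $V_k(T)$ we take $N=2^T$, so that $n=T$.

**(a)** The lower bound is Theorem 5. For the upper bound, use Theorem 1(i) with $W=\lceil T^{1/12}\rceil$. Its second term is $O(\varepsilon\sqrt rT/\log T)$. Since $J=O(\log T)$, its third term is

$$O\big(\sqrt r\,T^{7/12}\sqrt{\log T}\big)=O\big(\sqrt r\,T^{2/3}/\log T\big)=O\big(\varepsilon\sqrt r\,T/\log T\big).$$

Combine this with $R_T\le2T$.

**(b)** With $W=\lceil e^{408\sqrt r}\rceil$, Theorem 1(i) gives

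$$V_2(T)\le\tfrac52\varepsilon T+e^{C\sqrt r}\sqrt{JT}.\tag{9}$$

This implies the upper bound. For the converse, let $\varepsilon\le c_0/(2A)$ and choose $T$ by

$$T+1=\Big\lfloor\exp\Big(\big(c_0\sqrt r/(2A)\big)^{1/\beta_k}\Big)\Big\rfloor.\tag{10}$$

For $r\ge CA^2$ we have $T\ge1$, and Theorem 5 gives $V_k(T)\ge2A\varepsilon T$. With $k=1$, this forces $g\ge A\varepsilon\sqrt T$, which proves the claim.

**(c)** The second term in (9) is at most $\varepsilon T/2$ once $T\ge4e^{2C\sqrt r}J/\varepsilon^2$. This bounds $T_2^*$ from above, and $T_1^*\le T_2^*$ because $V_1\le V_2$.

For the lower bounds, use (10) with $A=2$. Then $V_k(T)\ge4\varepsilon T$, so $T_k^*>T$.

**(d)** The lower bound follows from Theorem 5 and the inequality

$$\min\{\sqrt n,\ \sqrt r(1+\varepsilon\sqrt n)\}\le\sqrt{\min\{r,n\}}+\min\{1,\varepsilon\sqrt r\}\sqrt n.$$

For the upper bound, exponential weights and the trivial bound $2T$ give $O(\sqrt{nT})$.

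Next, replace $\varepsilon$ by $\max\{\varepsilon,n^{-1/2}\}$. This enlarges the class and makes $J=O(\log(n+1))$. Apply Theorem 1(ii) if $n<T$, and Theorem 1(i) with $W=1$ if $n=T$. In both cases the regret is

$$O\big(\sqrt{rT\log(n+1)}+\varepsilon\sqrt{rnT}\big).$$

Taking the better of the two upper bounds completes the proof. ∎
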